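# Tuning the Passive-Aggressive Threshold along a Single Trajectory: The Minimax Policy Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The threshold of Passive-Aggressive (PA) regression affects every later weight vector. Competing with the best fixed threshold should therefore mean competing with the whole run that it would have produced. We ask whether this is possible for a learner that keeps one weight vector and can influence it only through the threshold. For PA with convex side information on a bounded domain, we show that it is, and that the dimension-free minimax policy regret in tracking error is $\Theta(\sqrt T\log T)$. Against $K\le T$ candidate thresholds, the worst-case rate is $\Theta(\sqrt{T\log T\log K})$. The upper bound also covers the Moreau envelope loss and the objective of enhanced index tracking. It assumes neither contraction nor a bounded cost of recovering from a switch. We show that the excess loss after a switch can be made square-summable, and we give an optimal experts algorithm for such transients.

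## 1 Introduction

The PA method for online regression (Crammer et al., 2006) moves its weight only when the residual exceeds a threshold $\varepsilon$. Shi et al. (2024) follow each PA step by a proximal step on a convex side-information function, and call the iteration PAS. Their adaptive version, APAS, learns $\varepsilon$ online, with the aim of performing as well as the best fixed threshold.

The regret in their analysis evaluates a competing threshold for one step at a time, always starting from the learner's current weight. A user who had fixed that threshold at the outset would have held different weights. This leaves a basic question: *can one run, steered only through its threshold, match the best complete run with a fixed threshold?*

The learner can simulate all these runs, but it cannot jump to them. It can only decide how far to move along the current instance, in the direction that reduces its residual. Moreover, two runs with the same threshold need not approach each other. Our contributions are as follows:

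- **Square-summable recovery:** By clipping its threshold at the residual of a simulated run, the learner can follow that run from any weight with square-summable excess loss.
- **Stack algorithm:** We give an experts algorithm for unknown, path-dependent, square-summable transients. It yields policy regret $O(\sqrt T\log T)$, where the standard switching-budget argument gives $\tilde O(T^{2/3})$.
- **Matching lower bound:** The rate is optimal, including its logarithm. It exceeds by a factor $\sqrt{\log T}$ the bound available to a learner that may overwrite its weight.
- **Necessary features:** Deterministic rules, and rules whose thresholds are bounded away from zero, have linear worst-case policy regret in tracking error. APAS is of both kinds.

**Notation:** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\Pi_S$ is the Euclidean projection onto $S$. We write $a_+=\max\{a,0\}$. Logarithms are natural.

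## 2 Preliminaries

### 2.1 Passive-Aggressive Method with Side Information

Round $t$ supplies an instance $\mathbf x_t\in\mathbb R^N$, a target $y_t$, and a lower semi-continuous convex function $h_t:\mathcal W\to\mathbb R$.

**Assumption 1.** *The set $\mathcal W$ is compact and convex, with diameter at most $B$. The instances satisfy $0<\kappa\le\|\mathbf x_t\|\le X$. Thresholds lie in $\mathcal D=[\nu,D]$, where $\nu\ge0$.*

Let $r_t(\mathbf w)=\mathbf w^{\mathsf T}\mathbf x_t-y_t$ and $S_t(\varepsilon)=\{\mathbf w\in\mathbb R^N:|r_t(\mathbf w)|\le\varepsilon\}$. For $\lambda>0$, the Moreau envelope is

$$M_t(\mathbf z)=\min_{\mathbf w\in\mathcal W}\Big[h_t(\mathbf w)+\frac1{2\lambda}\|\mathbf w-\mathbf z\|^2\Big],$$

and $P_t(\mathbf z)$ denotes the minimizer. With the basic PA step, PAS is the iteration

$$\mathbf w_{t+1}=F_t(\mathbf w_t,\varepsilon_t),\qquad F_t(\mathbf w,\varepsilon)=P_t\big(\Pi_{S_t(\varepsilon)}(\mathbf w)\big).\tag{1}$$

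We use the following standard facts (Bauschke and Combettes, 2017). The function $M_t$ is convex, and its gradient $(\mathbf z-P_t(\mathbf z))/\lambda$ is a subgradient of $h_t$ on $\mathcal W$ at $P_t(\mathbf z)$. If $Q$ is $P_t$ or a projection onto a closed convex set, then

$$\|Q\mathbf z-Q\mathbf z'\|^2+\|(\mathbf z-\mathbf z')-(Q\mathbf z-Q\mathbf z')\|^2\le\|\mathbf z-\mathbf z'\|^2.\tag{2}$$

### 2.2 Policy Regret

The data sequence is fixed in advance. A *tuning rule* chooses $\varepsilon_t\in\mathcal D$ from private randomness and the data of rounds $1,\dots,t$, and its weight follows (1). The *reference run* of $\varepsilon$ is $\mathbf u^\varepsilon_1=\mathbf w_1$, $\mathbf u^\varepsilon_{t+1}=F_t(\mathbf u^\varepsilon_t,\varepsilon)$. For losses $c_t$ and a set $\mathcal C\subseteq\mathcal D$, the policy regret (Arora et al., 2012) is

$$R_T(\mathcal C)=\mathbb E\sum_{t=1}^Tc_t(\mathbf w_t,\varepsilon_t)-\inf_{\varepsilon\in\mathcal C}\sum_{t=1}^Tc_t(\mathbf u_t^\varepsilon,\varepsilon).$$

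We treat three losses, each with a constant $G$.

- **(L1) Tracking error.** Here $c_t=\phi(\max\{|r_t(\mathbf w)|,\nu\})$, with $\phi$ nondecreasing and $L$-Lipschitz, and $G=LX$. For $\nu=0$ this includes absolute error, and squared error when residuals are bounded.
- **(L2) Envelope loss.** Here $c_t=M_t(\Pi_{S_t(\varepsilon)}(\mathbf w))$, which is the loss $f_t$ of Shi et al. (2024). We assume $|r_t|\le Y$ on $\mathcal W$ and set $G=(3B+Y/\kappa)/\lambda$.
- **(L3) Any Lipschitz loss under curved side information.** Here $h_t(\mathbf w)-\frac\sigma2(\mathbf w^{\mathsf T}\mathbf x_t)^2$ is convex for some $\sigma>0$, and $c_t=\phi_t(r_t(\mathbf w))$ for an $L$-Lipschitz $\phi_t$ revealed in round $t$. We set $G=L\sqrt{2X^2+1/(2\lambda\sigma)}$.

In enhanced index tracking, $h_t(\mathbf w)=-\log(1+\mathbf w^{\mathsf T}\mathbf x_t)$. If returns lie in $[-\frac12,\frac12]$, then (L3) holds with $\sigma=4/9$ for squared tracking error minus any multiple of log return. Throughout, $\Gamma=G(B+D/\kappa)$.

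## 3 Proposed Method

We first show how to follow one reference run, and then how to choose which run to follow.

### 3.1 Following a Reference Run

Put $\bar c_t=c_t$ for (L1) and (L3). For (L2), put

$$\bar c_t(\mathbf w,\varepsilon)=c_t(\mathbf w,\varepsilon)+\frac{\|F_t(\mathbf w,\varepsilon)-\mathbf w_1\|^2-\|\mathbf w-\mathbf w_1\|^2}{2\lambda}.$$

Along any run, the added terms sum to a number in $[0,B^2/(2\lambda)]$. Replacing $c_t$ by $\bar c_t$ therefore changes the policy regret by at most $\Gamma$.

To follow a reference with weight $\mathbf u$ and threshold $\varepsilon$, we use the threshold

$$\tilde\varepsilon=\min\big\{\varepsilon,\ \max\{|r_t(\mathbf u)|,\nu\}\big\}\in\mathcal D.\tag{3}$$

Shi et al. (2024, Proposition 3) clip the comparator at the learner's residual in their analysis. We reverse the roles, so that the learner updates whenever its tracking loss exceeds that of the reference.

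**Proposition 1.** *Under Assumption 1, each of (L1)–(L3) satisfies, for all $\mathbf w,\mathbf u\in\mathcal W$ and $\varepsilon,\varepsilon'\in\mathcal D$,*

$$\big(\bar c_t(\mathbf w,\tilde\varepsilon)-\bar c_t(\mathbf u,\varepsilon)\big)_+^2\le G^2\big(\|\mathbf w-\mathbf u\|^2-\|F_t(\mathbf w,\tilde\varepsilon)-F_t(\mathbf u,\varepsilon)\|^2\big),\tag{4}$$

$$|\bar c_t(\mathbf w,\varepsilon')-\bar c_t(\mathbf u,\varepsilon)|\le G\big(\|\mathbf w-\mathbf u\|+|\varepsilon-\varepsilon'|/\kappa\big).\tag{5}$$

*Moreover, $\|\mathbf u_t^\varepsilon-\mathbf u_t^{\varepsilon'}\|\le\sqrt{t-1}\,|\varepsilon-\varepsilon'|/\kappa$.*

The proof is in Appendix B. While the learner follows one reference, (4) telescopes, so its squared excess losses sum to at most $G^2B^2$.

### 3.2 Stacked PAS

Fix candidates $\varepsilon^1,\dots,\varepsilon^K$ with reference runs $\mathbf u_t^i$, and set

$$b=\lceil\sqrt T\,\rceil,\qquad n=Kb,\qquad\eta=\min\Big\{1,\sqrt{\tfrac{\log(1+K)}{T\log T}}\Big\}.$$

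We simulate $n$ copies of the learner, arranged in $K$ stacks. Each copy has its own weight, and the copies on stack $i$ follow reference $i$. Let $\tilde\varepsilon_t^i$ be the threshold (3) for $(\mathbf u_t^i,\varepsilon^i)$. The normalized loss of reference $i$, and the *transient* of a copy with weight $\mathbf w$ on stack $i$, are

$$\ell_t(i)=\frac{\bar c_t(\mathbf u_t^i,\varepsilon^i)-\min_j\bar c_t(\mathbf u_t^j,\varepsilon^j)}{\Gamma},\qquad d=\frac{\big(\bar c_t(\mathbf w,\tilde\varepsilon_t^i)-\bar c_t(\mathbf u_t^i,\varepsilon^i)\big)_+}{\Gamma}.\tag{6}$$

Stack $i$ has slots $(i,1),(i,2),\dots$. Let $\Lambda_i$ be the sum of the past values $\ell_t(i)$. Let $A_{ik}$ be the sum of the squared transients of the copy in slot $(i,k)$ since it arrived there, with $A_{ik}=0$ for a vacant slot. The *height* of a slot is

$$H_{ik}=\eta\Lambda_i+\sum_{j=1}^{k-1}\frac{1+A_{ij}}{j+b}.\tag{7}$$

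**Algorithm 1** Stacked PAS

1. **Input:** candidates $\varepsilon^1,\dots,\varepsilon^K$, horizon $T$, and $\Gamma$.
2. **Initialize** all weights to $\mathbf w_1$ and all $\Lambda_i,A_{ik}$ to zero. Put the copies in the $n$ lowest slots. Draw one copy uniformly at random.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Play $\varepsilon_t=\tilde\varepsilon_t^i$, where $i$ is the current stack of the drawn copy;
5. &emsp;Compute (6), and advance all references and copies by (1);
6. &emsp;Add $\ell_t(i)$ to $\Lambda_i$, and add each copy's $d^2$ to its $A_{ik}$;
7. &emsp;Select the $n$ lowest slots, breaking ties by a fixed rule;
8. &emsp;Move the copies in unselected slots to the vacant selected slots, and set $A_{ik}=0$ in the slots they leave;
9. **end for**

Moving a copy does not change its weight. Hence the learner's weight always equals that of the drawn copy.

Without transients, the occupancy $m_i$ of a nonempty stack makes $m_i+b$ roughly proportional to $e^{-\eta\Lambda_i}$. The scheme is then a discrete relative of the shrinking dartboard of Geulen et al. (2010). The new ingredient is $A_{ij}$: a copy that suffers a transient raises every copy above it, and the resulting increase in total height pays for the transient.

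Each round takes $O(K\sqrt T)$ PAS steps and a merge of $K$ increasing lists. The only randomness is the initial draw.

### 3.3 Regret Analysis

Competing with simulated runs by steering towards them is an established approach. Emek et al. (2020) reduce the problem to experts with switching costs when every policy can be followed at bounded additional cost. Xu (2026) obtains $O(\sqrt{T\log K})$ regret for linear systems with bounded recovery costs, and Nakamura et al. (2026) obtain that rate for nonlinear systems under incremental exponential stability. Lin et al. (2023) assume contractive perturbations. Bhatia and Sridharan (2020) give general nonconstructive bounds involving a stability term.

In our problem, (4) bounds the cost of following a reference for $\tau$ rounds only by $O(\sqrt\tau)$. An experts algorithm limited to $S\le\sqrt T$ switches (Altschuler and Talwar, 2018) then gives $\tilde O(T/S+\sqrt{ST})$, which is $\tilde O(T^{2/3})$ at best. Algorithm 1 removes this polynomial loss.

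**Theorem 2.** *Let Assumption 1 hold, let the loss be one of (L1)–(L3), and let $T\ge3$. On a set $\mathcal C$ of $K\ge2$ candidates, Algorithm 1 satisfies*

$$R_T(\mathcal C)\le13\,\Gamma\sqrt{T\log T\log(1+K)}.$$

*If the candidates are the midpoints of $T$ equal subintervals of $\mathcal D$, then*

$$R_T(\mathcal D)\le16\,\Gamma\sqrt T\log T.$$

The proof is in Appendix A. Clipping is needed only for (L1). For (L2) and (L3), the same proof applies with $\tilde\varepsilon=\varepsilon$. The threshold is then chosen before the data of round $t$ arrive, as in APAS.

## 4 Lower Bounds

In this section $\lambda=1$ and the loss is the absolute tracking error $|r_t(\mathbf w)|$.

### 4.1 Optimality of the Rate

**Theorem 3.** *There are constants $c,T_0>0$ with the following property. Let $T\ge T_0$, let $K\in[2,T]$ be a power of two, and let $\mathcal C=\{k/K:0\le k<K\}$. Take $\mathcal D=[0,1]$, $\mathbf w_1=\mathbf 0$, and $\mathcal W$ the unit ball of $\mathbb R^T$. For every tuning rule, there is a data sequence with $\|\mathbf x_t\|=1$ and $|y_t|\le1$ such that*

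$$R_T(\mathcal C)\ge c\sqrt{T\log T\log K}.$$

The proof is in Appendix C. Here $\Gamma=3$ and $R_T(\mathcal D)\ge R_T(\mathcal C)$. Taking $K>T/2$, Theorems 2 and 3 show that **the minimax policy regret is $\Theta(\sqrt T\log T)$**.

A learner allowed to overwrite its weight could sample a reference by exponential weights (Cesa-Bianchi and Lugosi, 2006). Its regret would be $O(\sqrt{T\log K})$ against $\mathcal C$ and $O(\sqrt{T\log T})$ against $\mathcal D$. The extra factor $\sqrt{\log T}$ is thus caused by acting only through the threshold. In particular, the $O(\sqrt{T\log K})$ rates of Section 3.3 cannot extend to PAS.

### 4.2 Randomization and Small Thresholds

**Proposition 4.** *With $\|\mathbf x_t\|=1$ and $|y_t|\le1$, the following hold for suitable $\mathbf w_1$.*

*(i) Let $\mathcal W$ be the unit disc and $\mathcal D=[0,1]$. Every deterministic rule has $R_T(\mathcal D)\ge\lfloor T/2\rfloor/\sqrt{32}$ on some sequence.*

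*(ii) Let $0<\nu\le\frac12$, $\mathcal W=[0,\nu]$ and $\mathcal D=[\nu,1]$. Every rule has $R_T(\mathcal D)\ge\nu(T-1)/2$ on some sequence with $h_t=0$.*

The proof is in Appendix D. Part (ii) explains the floor $\nu$ in (L1), and it applies to APAS, which requires $\nu>0$.

## 5 Conclusions

A single PAS trajectory can match the complete run of the best fixed threshold, and the minimax price in tracking error is $\Theta(\sqrt T\log T)$. The experts algorithm behind this result uses only square-summability, so it applies to other systems that satisfy an inequality like (4). Our lower bound uses growing dimension and nonconstant side information. We have not determined the exact rate in fixed dimension, for $h_t=0$, or for (L2) and (L3).

# Appendix

## A Proof of Theorem 2

The proof rests on a deterministic statement about the stacks, which does not involve PA. A *stay* of a copy is a maximal interval of rounds that it spends on one stack.

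**Proposition 5.** *Let $T\ge3$, $K\ge2$ and $\ell_t\in[0,1]^K$. Let the transients be arbitrary nonnegative numbers whose squares sum to at most $1$ over every stay. Charge a copy on stack $i$ the amount $\ell_t(i)+d$, and let $C_t$ be the total charge of all copies in round $t$. Then the stack updates of Algorithm 1 ensure*

$$\frac1n\sum_{t=1}^TC_t-\min_i\sum_{t=1}^T\ell_t(i)\le12\sqrt{T\log T\log(1+K)}.$$

This is proved in Appendix A.1. By (5), the losses in (6) lie in $[0,1]$. By (4), the squared transients over a stay sum to at most $G^2B^2/\Gamma^2\le1$. So Proposition 5 applies.

The loss $\bar c_t$ of a copy is at most $\Gamma$ times its charge, plus the common term $\min_j\bar c_t(\mathbf u_t^j,\varepsilon^j)$. The learner is a uniformly drawn copy, and the simulation does not depend on the draw. Hence its policy regret for $\bar c_t$ is at most $12\Gamma\sqrt{T\log T\log(1+K)}$. Returning to $c_t$ adds at most $\Gamma$, which proves the first bound.

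For the second bound, each $\varepsilon\in\mathcal D$ is within $D/(2T)$ of a candidate. By Proposition 1, the total losses $\bar c_t$ of the two reference runs differ by at most

$$G\sum_{t=1}^T\big(\sqrt{t-1}+1\big)\frac{D}{2T\kappa}\le\Gamma\sqrt T.$$

Since $\log(1+T)\le1.27\log T$ for $T\ge3$, we obtain

$$R_T(\mathcal D)\le\Gamma\big(12\sqrt{1.27}\,\sqrt T\log T+\sqrt T+1\big)\le16\,\Gamma\sqrt T\log T.\qquad\square$$

### A.1 Proof of Proposition 5

*Proof.* Heights increase strictly along each stack, so the selected slots form initial segments. In one round a stack cannot both lose and gain copies. Every moved copy therefore starts a new stay, and $0\le A_{ik}\le1$ throughout.

The reset in Line 8 changes neither the heights of the selected slots nor the height of the first unselected slot in any stack. Consequently, at the start of every round the copies occupy $n$ lowest slots. Let $\Phi_t$ be the sum of their heights at the start of round $t$.

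Fix a round. Let $H_{ik}$ denote the heights at its start, and choose a level $\bar H$ that is at least every occupied height and at most every vacant height. Suppose stack $i$ starts with $m_i$ copies and loses $\Delta_i\ge0$ of them. Put $s_i=m_i+b$, so that $\sum_is_i=2n$. A copy that remains in slot $(i,j)$ has transient $d_{ij}$ and *depth* $q_{ij}=m_i-\Delta_i-j\ge0$.

We compute $\Phi_{t+1}-\Phi_t$ in two stages.

First move the copies, keeping the old heights. Each gained slot has height at least $\bar H$. By (7), a lost slot $(i,k)$ has height at most $\bar H-(m_i-k)/s_i$. Equally many slots are gained and lost, so the sum increases by at least $\sum_i\Delta_i(\Delta_i-1)/(2s_i)$.

Next apply Line 6, which lowers no height. Each remaining copy on stack $i$ rises by $\eta\ell_t(i)$ through $\Lambda_i$. In addition, the copy in slot $(i,j)$ raises each of the $q_{ij}$ remaining copies above it by at least $d_{ij}^2/s_i$. Thus

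$$\Phi_{t+1}-\Phi_t\ge\sum_i\Bigg[\frac{\Delta_i(\Delta_i-1)}{2s_i}+\sum_{j\le m_i-\Delta_i}\Big(\eta\ell_t(i)+\frac{q_{ij}d_{ij}^2}{s_i}\Big)\Bigg].$$

A departing copy is charged at most $2$. Therefore

$$\eta C_t-(\Phi_{t+1}-\Phi_t)\le\sum_i\Bigg[2\eta\Delta_i-\frac{\Delta_i(\Delta_i-1)}{2s_i}+\sum_{j\le m_i-\Delta_i}\Big(\eta d_{ij}-\frac{q_{ij}d_{ij}^2}{s_i}\Big)\Bigg].$$

We bound the bracket in three parts.

- The first two terms vanish if $\Delta_i=0$. Otherwise they are at most $2\eta+2\eta(\Delta_i-1)-(\Delta_i-1)^2/(2s_i)\le2\eta+2\eta^2s_i$.
- At most $1+\eta s_i$ remaining copies have depth at most $\eta s_i$. Since $d_{ij}\le1$, they contribute at most $\eta+\eta^2s_i$.
- A copy of depth $q>\eta s_i$ contributes at most $\eta^2s_i/(4q)$. Depths are distinct integers below $s_i$, so these copies contribute at most $\frac14\eta^2s_i(1+\log(1/\eta))$.

Since $1/\eta\le T$ and $\log T\ge1$, summing over $i$ gives

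$$\eta C_t\le\Phi_{t+1}-\Phi_t+3\eta K+n\eta^2\Big(\frac{13}2+\frac12\log\frac1\eta\Big)\le\Phi_{t+1}-\Phi_t+3\eta K+7n\eta^2\log T.$$

We have $\Phi_1\ge0$. Comparing the final configuration with the first $n$ slots of any stack $i$ gives

$$\Phi_{T+1}\le n\Big(\eta\Lambda_i+\sum_{j=1}^{n}\frac2{j+b}\Big)\le n\big(\eta\Lambda_i+2\log(1+K)\big).$$

Summing over $t$ and dividing by $\eta n$, we find

$$\frac1n\sum_tC_t-\Lambda_i\le\frac{2\log(1+K)}\eta+7\eta T\log T+\frac{3T}b.$$

If $\eta<1$, substituting $\eta$ and $b$ proves the claim. If $\eta=1$, the claimed bound exceeds $2T$ and is trivial. $\square$

## B Proof of Proposition 1

*Proof.* We begin with the sensitivity bounds. Projection onto $S_t(\varepsilon)$ keeps the component orthogonal to $\mathbf x_t$ and replaces the residual $r$ by the median of $-\varepsilon,r,\varepsilon$. The median is $1$-Lipschitz in the maximum norm, so

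$$\|\Pi_{S_t(\varepsilon')}(\mathbf w)-\Pi_{S_t(\varepsilon)}(\mathbf u)\|^2\le\|\mathbf w-\mathbf u\|^2+(\varepsilon-\varepsilon')^2/\kappa^2.\tag{8}$$

As $P_t$ is nonexpansive, induction gives the bound on $\|\mathbf u_t^\varepsilon-\mathbf u_t^{\varepsilon'}\|$.

Inequality (5) is immediate for (L1) and (L3). For (L2), the gradient of the convex function $M_t$ has norm at most $(B+Y/\kappa)/\lambda$ at both projected points. Also, $\|\cdot-\mathbf w_1\|^2/(2\lambda)$ is $(B/\lambda)$-Lipschitz on $\mathcal W$. Together with (8), these facts give (5).

We turn to (4). If $\tilde\varepsilon<\varepsilon$, then $\mathbf u$ lies in both slabs. So in every case $\mathbf u$ has the same projection onto $S_t(\tilde\varepsilon)$ as onto $S_t(\varepsilon)$. Let $\widehat{\mathbf w},\widehat{\mathbf u}$ be the projections of $\mathbf w,\mathbf u$ onto $S_t(\tilde\varepsilon)$, and let $\mathbf w^+,\mathbf u^+$ be their images under $P_t$. Write

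$$\boldsymbol\delta=\mathbf w-\mathbf u,\quad\widehat{\boldsymbol\delta}=\widehat{\mathbf w}-\widehat{\mathbf u},\quad\boldsymbol\delta^+=\mathbf w^+-\mathbf u^+,\quad E=\|\boldsymbol\delta\|^2-\|\boldsymbol\delta^+\|^2.$$

Two applications of (2) give

$$\|\boldsymbol\delta-\widehat{\boldsymbol\delta}\|^2+\|\widehat{\boldsymbol\delta}-\boldsymbol\delta^+\|^2\le E\le B^2.\tag{9}$$

It remains to bound the excess loss by $G\sqrt E$ in each case.

**(L1).** Let $\rho=\max\{|r_t(\mathbf u)|,\nu\}$. Since $\nu\le\tilde\varepsilon\le\rho$,

$$\|\mathbf x_t\|\,\|\mathbf u-\widehat{\mathbf u}\|=\rho-\tilde\varepsilon,\qquad\|\mathbf x_t\|\,\|\mathbf w-\widehat{\mathbf w}\|\ge\max\{|r_t(\mathbf w)|,\nu\}-\tilde\varepsilon.$$

Subtracting and using the triangle inequality gives

$$\max\{|r_t(\mathbf w)|,\nu\}-\rho\le X\|\boldsymbol\delta-\widehat{\boldsymbol\delta}\|\le X\sqrt E.$$

The claim follows because $\phi$ is nondecreasing and $L$-Lipschitz.

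**(L2).** Place the origin at $\mathbf w_1$, so that points of $\mathcal W$ have norm at most $B$. Since $\widehat{\mathbf u}$ lies in the slab onto which $\mathbf w$ is projected, $\langle\widehat{\mathbf w}-\mathbf w,\widehat{\boldsymbol\delta}\rangle\le0$. Convexity of $M_t$ gives

$$\begin{aligned}\lambda\big(M_t(\widehat{\mathbf w})-M_t(\widehat{\mathbf u})\big)&\le\langle\widehat{\mathbf w}-\mathbf w^+,\widehat{\boldsymbol\delta}\rangle\le\langle\mathbf w-\mathbf w^+,\widehat{\boldsymbol\delta}\rangle\\&=\langle\mathbf w,\boldsymbol\delta\rangle-\langle\mathbf w^+,\boldsymbol\delta^+\rangle-\langle\mathbf w,\boldsymbol\delta-\widehat{\boldsymbol\delta}\rangle-\langle\mathbf w^+,\widehat{\boldsymbol\delta}-\boldsymbol\delta^+\rangle.\end{aligned}$$

By (9), the last two terms total at most $B\sqrt{2E}$. For the first two, use $2\langle\mathbf w,\boldsymbol\delta\rangle=\|\mathbf w\|^2-\|\mathbf u\|^2+\|\boldsymbol\delta\|^2$ and the same identity after the step. The squared norms of the weights cancel the terms added in $\bar c_t$, leaving

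$$\lambda\big(\bar c_t(\mathbf w,\tilde\varepsilon)-\bar c_t(\mathbf u,\varepsilon)\big)\le E/2+B\sqrt{2E}\le2B\sqrt E.$$

**(L3).** The curvature of $h_t$ and monotonicity of subgradients give $\langle\widehat{\boldsymbol\delta}-\boldsymbol\delta^+,\boldsymbol\delta^+\rangle\ge\lambda\sigma(\mathbf x_t^{\mathsf T}\boldsymbol\delta^+)^2$. Expanding $\|\widehat{\boldsymbol\delta}\|^2$ then strengthens (9) to

$$\|\boldsymbol\delta-\widehat{\boldsymbol\delta}\|^2+\|\widehat{\boldsymbol\delta}-\boldsymbol\delta^+\|^2+2\lambda\sigma(\mathbf x_t^{\mathsf T}\boldsymbol\delta^+)^2\le E.$$

By the Cauchy–Schwarz inequality,

$$|\mathbf x_t^{\mathsf T}\boldsymbol\delta|\le X\|\boldsymbol\delta-\widehat{\boldsymbol\delta}\|+X\|\widehat{\boldsymbol\delta}-\boldsymbol\delta^+\|+|\mathbf x_t^{\mathsf T}\boldsymbol\delta^+|\le\sqrt{\big(2X^2+1/(2\lambda\sigma)\big)E}.$$

Multiplying by $L$ finishes the proof. $\square$

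## C Proof of Theorem 3

We make PAS store moving averages of the learner's decisions. Later rewards then repeat randomness that the learner has already seen but can no longer exploit. The idea of repeating randomness comes from lower bounds for delayed prediction (Weinberger and Ordentlich, 2002). Here it operates at all delays at once.

In this appendix, $n\ge3$ is a number of blocks. For $1\le i\le j\le n$, define

$$\beta_{ji}=\frac{(j-i)^{-3/2}}{3\sqrt{\log n}}\quad(i<j),\qquad\beta_{jj}=1-\sum_{i<j}\beta_{ji}.$$

Since $\sum_{k\ge l}k^{-3/2}\le3/\sqrt l$, these weights are nonnegative, and for each $i$,

$$\sum_{j=i}^n\Big(\sum_{l\le i}\beta_{jl}\Big)^2\le1+\sum_{k=1}^n\frac1{k\log n}\le3.\tag{10}$$

**Proposition 6.** *There are random signs $\chi_1,\dots,\chi_n,\omega$ with the following property. Suppose each $a_i\in[-1,1]$ is a function of $\chi_1,\dots,\chi_{i-1}$ and of independent randomness, and let $v_j=\sum_{i\le j}\beta_{ji}a_i$. Then, for every $j$,*

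$$\mathbb E(\chi_jv_j)_+\le\frac12,\qquad\mathbb E(\chi_j\omega)_+\ge\frac12+\frac{\log j}{6\pi\sqrt{n\log n}}.$$

This is proved in Appendix C.1. We now realize this game within PAS.

**Parameters.** Replace $K$ by the largest power of two not exceeding $\min\{K,T^{1/8}\}$, and write it as $2^J$. For large $T$, this passes to a subset of $\mathcal C$ and reduces $\log K$ by a factor of at most $16$. Set $n=\lfloor T^{1/4}\rfloor$ and $m=\lfloor T/(4Jn)\rfloor$. For large $T$,

$$m\ge48K^2,\qquad m^2\ge32K^2T,\qquad mn\ge T/(8J).\tag{11}$$

We use an idle coordinate $\mathbf e_0$, which always stays zero, an input coordinate $\mathbf e_1$ with value $s$, and a memory $\mathbf z$ made of $n$ groups of $m$ coordinates. This needs $2+mn\le T$ dimensions. Let $\mathbf b_j$ equal $1/\sqrt m$ on group $j$ and zero elsewhere.

There are $J$ phases, each using an independent copy of the signs in Proposition 6. Label the $K$ candidates bijectively by $\{\pm1\}^J$, so that each candidate has one sign for each phase.

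Fix a phase. Choose a $C^2$ function $\alpha:\mathbb R\to[-1,1]$ whose value at $s_k=(1-k/K)/2$ is the sign of candidate $k/K$ for this phase, and which satisfies

$$\alpha'(s_k)=0,\qquad|\alpha'|\le8K,\qquad|\alpha''|\le48K^2.$$

For example, interpolate between consecutive points by rescaled copies of $6x^5-15x^4+10x^3$, and extend by constants. On $[0,1]$, the first two derivatives of this polynomial are bounded by $2$ and $6$ in absolute value.

**The data.** A phase consists of blocks $i=1,\dots,n$. At any moment, let $\theta=(1+1/T)^{-p}$, where $p$ is the number of write rounds completed so far. This number is deterministic and lies in $[1/e,1]$. Block $i$ has the following rounds.

1. Repeat $m$ times:
   - *Write:* $\mathbf x=\mathbf e_1$, $y=1$, and
   $$h=\frac{s^2}2-\alpha(s)\langle\boldsymbol\xi,\mathbf z\rangle+\frac{\|\mathbf z\|^2}{2T},\qquad\boldsymbol\xi=\frac\theta{4m}\sum_{j\ge i}\beta_{ji}\mathbf b_j.$$
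   - *Erase:* $\mathbf x=\mathbf e_0$, $y=0$, and $h=|s|$.
2. *Rectify:* $\mathbf x=\mathbf e_0$, $y=0$, and $h=\sum_{l\in\text{group }i}(-\chi_iz_l)_+$.
3. *Read*, once for each coordinate $l$ of group $i$: $\mathbf x=\mathbf e_l$, $y=\chi_i$, and $h=|z_l|$.

These rounds number $Jn(3m+1)\le T$. The remaining rounds have $\mathbf x=\mathbf e_0$, $y=0$ and $h=0$.

The write function is convex on $\mathcal W$. Indeed, (10) gives $\|\boldsymbol\xi\|\le1/(2m)$. By (11), the $ss$ entry of the Hessian is at least $1-24K^2/m\ge\frac12$. The $\mathbf{zz}$ block is $\mathbf I/T$, and the mixed block has squared norm at most $16K^2/m^2\le1/(2T)$. Hence the Hessian is positive semidefinite. The other functions are clearly convex.

**The trajectories.** We claim that, for any thresholds, the weight before each write round of block $i$, and before its rectify round, has $s=0$ and

$$\mathbf z=\frac\theta4\sum_{j\ge i}\Big(\sum_{l\le i}\beta_{jl}a_l\Big)\mathbf b_j.\tag{12}$$

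Here $a_l$ starts at zero, and each write round of block $l$ adds to it a number in $[-1/m,1/m]$. By (10), every vector of this form has norm below $\frac12$. We verify the claim by following one block.

In a write round, every run loses $1$, and the PA step sets the input to $\widehat s=1-\varepsilon_t$. The stationarity equations of the proximal step are

$$\mathbf z'=\frac{\mathbf z+\alpha(s')\boldsymbol\xi}{1+1/T},\qquad2s'=\widehat s+\alpha'(s')\langle\boldsymbol\xi,\mathbf z'\rangle.$$

For every $s'$, the first equation gives a vector of the form (12), with $\theta$ updated and $a_i$ increased by $\alpha(s')/m$. Hence $|\alpha'(s')\langle\boldsymbol\xi,\mathbf z'\rangle|\le2K/m\le\frac14$. By the intermediate value theorem, the second equation has a solution with $|s'-\widehat s/2|\le\frac18$.

The resulting point has squared norm at most $(5/8)^2+1/4<1$. It therefore lies in $\mathcal W$, and by convexity it is the proximal point. For the reference with threshold $k/K$, the solution is exactly $s'=s_k$.

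In the other rounds, the unconstrained proximal step acts on each coordinate separately and either keeps it or sets it to zero. Its result lies in $\mathcal W$, so it is also the constrained step. In particular, the erase round restores $s=0$.

After the $m$ writes, each coordinate of group $i$ equals $\theta v_i/(4\sqrt m)$. The rectify round replaces it by $\chi_i\theta(\chi_iv_i)_+/(4\sqrt m)$. Erase and rectify rounds have zero loss, and the read rounds have total loss

$$m-\frac{\theta\sqrt m}4(\chi_iv_i)_+.\tag{13}$$

In a read round, the PA step leaves $z_l$ in $[-1,1]$ whatever the threshold, and the proximal step sets it to zero. Thus group $i$ is cleared, and (12) holds for the next block. At the end of the phase the weight is $\mathbf 0$. This proves the claim.

**The regret.** The sign $\chi_i$ first appears in the data after $a_i$ has been fixed, so Proposition 6 applies to the learner. Consider the candidate whose label agrees with $\omega$ in every phase. Its reference run has $a_i=v_i=\omega$ in every block. By (13), Proposition 6 and $n!\ge n^{n/2}$, the learner's expected loss exceeds that of this candidate by at least

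$$J\cdot\frac{\sqrt m}{4e}\sum_{j=1}^n\frac{\log j}{6\pi\sqrt{n\log n}}\ge\frac{J\sqrt{mn\log n}}{48\pi e}\ge\frac{\sqrt{JT\log n/8}}{48\pi e}.$$

This is at least a constant times $\sqrt{T\log T\log K}$. The data are independent of the learner's randomness, so some realization attains the bound. $\square$

### C.1 Proof of Proposition 6

*Proof.* Let $Z_1,\dots,Z_n$ be independent standard Gaussians, and put

$$\gamma_{ji}=\operatorname{sign}(Z_i+\dots+Z_j),\qquad\omega=\gamma_{n1},\qquad g_j=\frac12\sum_{i\le j}\beta_{ji}\gamma_{ji}.$$

Given the $Z$'s, draw the signs $\chi_j$ independently with means $g_j$. Then

$$\mathbb E(\chi_jv_j)_+=\tfrac12\mathbb E\big[|v_j|+g_jv_j\big],\qquad\mathbb E(\chi_j\omega)_+=\tfrac12+\tfrac12\mathbb E[g_j\omega].$$

Choose $\tau\in\{\pm1\}$ with $\tau v_j=|v_j|$. The triangle inequality through $\tau$ gives $|v_j-a_i|\le(1-|v_j|)+(1-\tau a_i)$. Averaging over $i$ gives $\sum_i\beta_{ji}|v_j-a_i|\le2(1-|v_j|)$. Therefore

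$$|v_j|+g_jv_j\le|v_j|+\frac12\sum_{i\le j}\beta_{ji}\big(\gamma_{ji}a_i+|v_j-a_i|\big)\le1+\frac12\sum_{i\le j}\beta_{ji}\gamma_{ji}a_i.$$

The variable $a_i$ is independent of $(Z_i,\dots,Z_n)$, so $\mathbb E[\gamma_{ji}a_i]=0$. This proves the first inequality.

For centered jointly Gaussian variables with correlation $\rho\ge0$, Sheppard's formula states that the product of their signs has mean $\frac2\pi\arcsin\rho$, which is at least $\frac2\pi\rho$. The sums defining $\gamma_{ji}$ and $\omega$ have correlation $\sqrt{(j-i+1)/n}$. Hence

$$\mathbb E[g_j\omega]\ge\frac1\pi\sum_{k=1}^{j-1}\frac{k^{-3/2}}{3\sqrt{\log n}}\sqrt{\frac kn}\ge\frac{\log j}{3\pi\sqrt{n\log n}},$$

which proves the second inequality. $\square$

## D Proof of Proposition 4

*Proof.* (i) Let $\mathbf w_1=(-\frac12,0)$, and proceed in pairs of rounds. A final unpaired round has the same loss for every run.

In the first round of a pair, take $\mathbf x=(1,0)$ and $y=\frac12$, and let $h$ be the distance to the cone $\{(p,q):q\ge|p|\}$. Every run loses $1$. The PA step gives $(a,0)$ with $a=\frac12-\varepsilon_t$. This point is within distance $1$ of the cone, so the proximal step projects it to $(a/2,|a|/2)$. The references with thresholds $0$ and $1$ reach $(\pm\frac14,\frac14)$.

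Since the rule is deterministic, its value of $a$ can be computed in advance. Choose $\tau\in\{\pm1\}$ with $\tau a=|a|$. In the second round, take

$$\mathbf x=(-\tau,1)/\sqrt2,\qquad y=1/\sqrt8,\qquad h(\mathbf w)=2\|\mathbf w-\mathbf w_1\|.$$

The learner and one of the two references lose $1/\sqrt8$, and the other reference loses $0$. After the PA step, all three weights are within distance $2$ of $\mathbf w_1$, so the proximal step returns them to $\mathbf w_1$. In each pair, the learner thus loses $1/\sqrt{32}$ more than the average of the two references.

(ii) Take $w_1=0$, $x_t=1$ and $y_1=1$. After the first round, the references with thresholds $1$ and $\nu$ are at $0$ and $\nu$, respectively. Let all later targets equal a single uniformly drawn element of $\{0,\nu\}$. Every later residual has magnitude at most $\nu$, so no run moves again. One reference has zero loss from then on, while the learner has expected loss $\nu/2$ per round. $\square$
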